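\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Gam}{Gamma}
\DeclareMathOperator{\mask}{mask}
\DeclareMathOperator{\cover}{cover}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Nearly Tight Computational Lower Bound for\\ Learning Latent Dirichlet Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods learn latent Dirichlet allocation (LDA) in polynomial time when the topic matrix is well conditioned. With unlimited computation, polynomially many documents suffice to learn the distribution of any LDA model, whatever its topics. We ask whether an efficient algorithm can do the same.

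We show that none can, assuming the subexponential hardness of learning with errors (LWE). Under the usual form of this assumption, learning a model with $k$ topics takes time $k^{(\log k)^{1-o(1)}}$. This holds when the documents are drawn exactly from the model, the Dirichlet prior is known, and every two topics are a constant apart in total variation. It applies even to learners that may output an arbitrary sampler and need only come within total variation distance $0.99$. For these models a spectral decomposition of moments of order $O(\log k)$ succeeds in time $k^{O(\log k)}$, so the bound is nearly tight.
\end{abstract}

\section{Introduction}

Latent Dirichlet allocation \cite{BNJ} is the standard model for documents that draw on several topics at once. Each topic is a distribution over words, each document has Dirichlet distributed topic proportions, and only the words are seen.

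Anandkumar, Foster, Hsu, Kakade and Liu \cite{AFHKL} showed that third order moments determine this model, and that two singular value decompositions recover it. Their method, Excess Correlation Analysis (ECA), needs linearly independent topics, and its cost is polynomial in the inverse of the least singular value of the topic matrix. They raise the question of which conditions on the topics, if any, efficient learning requires. Arora, Ge and Moitra \cite{AGM}, whose algorithm needs anchor words, ask whether the problem is intractable on average without their assumption.

If the goal is to estimate the parameters, some condition is needed for statistical reasons. The computational question is isolated by asking only for a model that generates approximately the right documents. For this task polynomially many documents always suffice, and any condition on the topics serves only to save time. This work shows that such a condition cannot be dropped.

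\subsection{Summary of Contributions}

Our main result (Theorem~\ref{thm:main}) turns any learner for LDA into an attack on LWE with polynomial modulus. A polynomial time learner would give circuits of size $2^{\tilde O(\ell^{4/5})}$ for LWE in dimension $\ell$, while the best known attacks take time $2^{\Theta(\ell)}$. If LWE requires size $2^{\ell^{1-o(1)}}$, then learning requires time $k^{(\log k)^{1-o(1)}}$. The learner may use extra topics, another prior, or a generative model of any other kind. The hard models have well separated topics, and for such models a high order version of the moment method runs in time $k^{O(\log k)}$ (Theorem~\ref{thm:upper}). The upper bound combines known tools; the lower bound is the contribution.

A hard model has many public topics and a smaller number of secret ones. The secret topics add a small amount to the frequencies of $O(\log k)$ words, and the public topics add a much larger random amount to the same words. To see the secret one must subtract the public contribution, and hence work out which public topics occur in the document. Three difficulties arise.

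First, hardness of inference does not imply hardness of learning, since a few easy documents would give the secret away. We divide the public topics into many independent blocks. A block is hard when several of its topics happen to receive comparable weights. This is rare, but there are so many blocks that nearly every document contains many hard ones.

Second, the secret must have a large effect on the distribution, so a typical document must determine it. This requires solving \emph{every} block, although Dirichlet weights are continuous and occur at all scales. We show that each block has a scale at which its large weights can be decoded exactly while the small ones are treated as noise.

Third, a learner that cannot read the secret might still produce correct documents by recombining its training data. To exclude this, the reduction is given advice that decodes new documents but is independent of the part of the model that protects one chosen training document.

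\subsection{Related Work}

The rank condition of \cite{AFHKL} has been relaxed in several ways. Moments of higher order give efficient decompositions for generic or randomly perturbed components \cite{GVX,BCMV}. Arbitrary topic mixtures can be learned in transportation distance at a cost exponential in $k$ \cite{LRSS}. Do, Chakraborty, Terhorst and Nguyen \cite{DCTN} extend the moment identities of ECA to every order and obtain identifiability and statistical rates without linear independence.

For some neighboring models, the conditions needed by spectral methods have proved unnecessary for learning the distribution. Following Diakonikolas and Kane \cite{DK}, recent preprints give polynomial time algorithms that output a sampler for any mixture of identity covariance Gaussians \cite{TH} or of linear regressions with Gaussian covariates \cite{CQW}. Our result excludes such a theorem for LDA.

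The hardness results for topic models in \cite{AGM,SR} concern maximum likelihood estimation and inference on worst case documents, and do not apply to samples from the model. We know of no published computational lower bound for learning LDA from such samples. Lower bounds of this kind are known for singular hidden Markov models, from noisy parity \cite{MR}, and for non-spherical Gaussian mixtures, from lattice problems \cite{BRST,GVV}. The closest is that of Gupte, Vafa and Vaikuntanathan \cite{GVV}, who obtain quasi-polynomial hardness from subexponential LWE for learners that output a density evaluator. The distinction between evaluators and samplers goes back to Kearns et al.\ \cite{KMRRSS}.

We borrow several ideas from cryptography. Lossy functions, and reductions that can decode all but one ciphertext, come from Peikert and Waters \cite{PW}. The lossy form of LWE that we use appears in \cite{GKPV,MP}. Packing LWE coordinates into the digits of one number follows the connection with subset sum in \cite{LPS}. Decoding with precomputed short dual vectors is classical (see \cite{LLM}), as is hiding a message in a coset of a code \cite{OW}.

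\section{The Model and the Learning Problem}

\subsection{The Dirichlet Model}

The columns $O_1,\dots,O_k$ of $O\in\R^{d\times k}$ are distributions over $d$ words. The prior has parameter $\alpha\in\R_{>0}^k$, and $\alpha_0=\sum_i\alpha_i$. To generate a document, draw independent $g_i\sim\Gam(\alpha_i)$ of unit scale, so that $h=g/\|g\|_1$ is Dirichlet with parameter $\alpha$. Then draw $L$ independent words from $Oh$. We write $P^L_{O,\alpha}$ for the law of the document. Since $\|Og\|_1=\|g\|_1$, the document can be generated from the vector $Og$ alone.

The topics are \emph{$\Delta$-separated} if $\TV(O_i,O_j)\ge\Delta$ for all $i\ne j$.

\begin{definition}[The class $\cM_k$]
$\cM_k$ is the class of models with $k$ topics that are $\frac1{200}$-separated and satisfy
\[
d\le k,\qquad \log^2k\le L\le k,\qquad \alpha_0\le k,\qquad \min_i\alpha_i\ge k^{-2}.
\]
\end{definition}

\begin{definition}[Learners]
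A \emph{$(T,\eps)$-learner} for a class is a randomized, possibly non-uniform algorithm that receives $d,k,L,\alpha$ and independent documents, and stops within $T$ steps. For every model in the class, with probability at least $\eps$, it must output a Boolean circuit whose output on uniform bits is within total variation distance $1-\eps$ of $P^L_{O,\alpha}$.
\end{definition}

This is a weak requirement. Up to polynomial overhead, it is met by any algorithm that returns an accurate topic model or an accurate autoregressive model of the documents.

\subsection{Learning with Errors}

Let $\chi$ be the law of an $N(0,\ell)$ variable rounded to the nearest integer. The problem $\mathrm{LWE}(\ell,n,q)$ is to distinguish $(C,\ \mathbf{s}^\top C+\mathbf{e}^\top \bmod q)$ from a uniformly random pair. Here $C\in\Z_q^{\ell\times n}$ and $\mathbf s\in\Z_q^\ell$ are uniform and $\mathbf e\sim\chi^n$.

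\begin{assumption}[LWE with exponent $\gamma$]\label{ass:lwe}
For every constant $c$ and all large $\ell$, if $n\le c\ell$ and $q\in[\ell^2,\ell^c]$ is prime, then no circuit of size $2^{\ell^\gamma}$ has advantage $2^{-\ell^\gamma}$ in $\mathrm{LWE}(\ell,n,q)$.
\end{assumption}

This is commonly assumed for every $\gamma<1$; see \cite{GVV}. It is supported by Regev's quantum reduction from worst case lattice problems \cite{Regev}.

\section{The Hard Models and Their Identifiability}\label{sec:models}

\subsection{Parameters}

Fix $\nu\in[1,2)$; the learner will have time $\exp(O(\log^\nu k))$. Put $\lambda=3/(1+\nu)\in(1,3/2]$. Given the LWE dimension $\ell$, let $b$ be the least multiple of $20$ with $b\lceil b^\lambda\rceil\ge 2\cdot10^5\,\ell$, and define
\begin{gather*}
u=\lceil b^\lambda\rceil,\qquad n=bu,\qquad t=\lceil b^{2-\lambda}\log^2n\rceil,\qquad Q=n^{4b},\\
B=Q^{12},\qquad M=Q^{13},\qquad \delta=Q^{-330},\qquad L=Q^{800},\qquad
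a=\frac1{n^2M},\qquad a_*=\frac1{\lceil\sqrt{\log n}\,\rceil}.
\end{gather*}
All estimates below are for large $\ell$, and no constant has been optimized. Note that $n=\Theta(\ell)$, $t=o(b)$ and $b=o(u)$. Thus $Q$ exceeds every fixed power of $n$, while every fixed power of $Q$ is both $n^{o(u)}$ and $e^{o(n)}$.

Let $r$ be the least multiple of $4$ with $2^{r/2}\ge BMn^u+Bu+1$. Then $2u\log_2n\le r\le n$. By Lemma~\ref{lem:code}, we can fix linear codes $\cC_0\subset\cC\subset\{0,1\}^r$ of dimensions $r/4$ and $r/2$ with two properties. Distinct words of $\cC$ differ in more than $r/100$ places, and any $\lfloor r/100\rfloor$ coordinates of a uniform element of a coset of $\cC_0$ are uniform. The \emph{secret} is a coset $\xi\in\cC/\cC_0$.

\subsection{Words and Topics}

There are $r$ \emph{sectors}. Each sector has $B$ \emph{blocks}, and each block has $M$ \emph{groups}. The vocabulary consists of:
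\begin{itemize}
\item one word for each group $s$, also called $s$;
\item $u$ \emph{data words} for each block;
\item for each sector $j$, one word $\mask(j)$ and $2r$ \emph{cover words} indexed by $[r]\times\{0,1\}$, the first of which is called $\cover(j)$;
\item one further word $*$.
\end{itemize}

Let $\cZ=\{0,\dots,n-1\}^u$ be the set of \emph{labels}. Each group $s$ has two \emph{tables}: a matrix $A_s\in[0,1)^{u\times u}$, whose rows are indexed by the data words of its block, and a function $\phi_s:\cZ\to\{0,1\}$. \emph{Random tables} have independent uniform entries.

Let $y\ge0$ be a vector on the non-cover words of a sector with $\|y\|_1\le n^4/2$, and let $c\in\cC$. The topic with \emph{signal} $y$ and codeword $c$ is
\[
n^{-4}y+\bigl(1-n^{-4}\|y\|_1\bigr)\,\frac1r\sum_{i=1}^re_{(i,c_i)},
\]
where $e_\omega$ is the point mass on word $\omega$ and the $(i,c_i)$ are cover words of that sector. The model has four kinds of topics.

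\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Kind & One for each & Topic & $\alpha_i$\\
\hline
key & group $s$, label $z$ & signal $e_s+A_sz+Q^{-3}\phi_s(z)e_{\mask(j)}$ & $a/n^u$\\
noise & data word $\omega$ & signal $\delta e_\omega$ & $1$\\
 & sector $j$ & signal $Q^{-1}e_{\mask(j)}$ & $1$\\
cover & cover word $\omega$ & $e_\omega$ & $Q^{30}$\\
message & $c\in\xi$ & $\frac12e_*+\frac1{2r}\sum_{j}\bigl(c_je_{\mask(j)}+(1-c_j)e_{\cover(j)}\bigr)$ & $a_*2^{-r/4}$\\
\hline
\end{tabular}
\end{center}

In the first row, $j$ is the sector of $s$. The signal is admissible because every entry of $A_sz$ is at most $n^2$. Within a sector, the key and noise topics are given distinct codewords in a fixed way, which the choice of $r$ permits. Only the message topics depend on $\xi$. The values $d,k,L,\alpha$ depend on neither the tables nor $\xi$.

\begin{lemma}\label{lem:class}
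For all tables and secrets the model lies in $\cM_k$. Moreover $k=n^{(1+o(1))u}$, and $d,L,\alpha_0$ are $k^{o(1)}$.
\end{lemma}

\begin{proof}
We have $k=r(BMn^u+Bu+1+2r)+2^{r/4}$, $d\le Q^{26}$ and $Q^{30}\le\alpha_0\le Q^{31}$. These give all the claims except separation.

Non-message topics of different sectors have disjoint supports. A message topic puts mass $1/2$ on $*$, and no other kind of topic uses that word. A cover topic puts mass $1$ on a word to which every other topic gives at most $1/r$. For two key or noise topics of one sector, there are more than $r/100$ cover words where the first has mass at least $1/(2r)$ and the second has none. Two message topics are at distance $\|c-c'\|_1/(2r)>1/200$.
\end{proof}

By Lemma~\ref{lem:stick}, the gamma variables of group $s$ can be generated as
\begin{equation}\label{eq:stick}
(g_{s,z})_{z\in\cZ}=m_s\bigl((1-V_s)e_{z_s}+V_s\pi_s\bigr).
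\end{equation}
The four variables on the right are independent: $m_s\sim\Gam(a)$, $\Pr[V_s\le v]=v^a$ on $[0,1]$, $z_s$ is uniform on $\cZ$, and $\pi_s$ is a random probability vector. We call $z_s$ the \emph{lead label} and $w_s=m_s(1-V_s)$ the \emph{lead weight} of the group.

For the message topics, put $m_*=\sum_{c\in\xi}g_c$ and $x_j=\sum_{c\in\xi}g_cc_j$. Let $Y=n^4Og$, and let $Y_\beta\in\R^u$ be its restriction to the data words of block $\beta$. Then $Y_s=m_s$, $Y_*=n^4m_*/2$, and
\begin{align}
Y_\beta&=\sum_{s\text{ in }\beta}\sum_zg_{s,z}A_sz+\delta g_\beta,\label{eq:data}\\
Y_{\mask(j)}&=\frac{n^4}{2r}\,x_j+Q^{-3}\sum_{s\text{ in }j}\sum_zg_{s,z}\phi_s(z)+Q^{-1}g_{\mask(j)}.\label{eq:mask}
\end{align}
Here $g_\beta\in\R^u$ and $g_{\mask(j)}$ are the gamma variables of the noise topics.

\subsection{One Document Determines the Secret}

Algorithm~\ref{alg:decode} finds the lead labels of all groups with significant mass and removes their contribution from \eqref{eq:mask}. It is not efficient. It uses the thresholds $\tau_i=Q^{-12}n^{-20i}$ for $i\in\Z$; note that $\tau_{60b}=Q^{-312}$. The \emph{grid} is the set of multiples of $\delta$ in $[0,Q^{32}]$, and has at most $Q^{363}$ points.

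\begin{algorithm}[t]
\caption{Decoding a document}\label{alg:decode}
\textbf{Input:} the tables; a document with empirical word frequencies $f$.
\begin{enumerate}
\item \textbf{Rescale:} Round each entry of $n^4\alpha_0f$ down to the grid, giving $\hat Y$. Write $\hat m_s=\hat Y_s$.
\item \textbf{Select:} In each block $\beta$, find the least $i\in\{0,\dots,60b\}$ such that
\[
S_\beta=\{s\text{ in }\beta:\hat m_s\ge\tau_i\}
\]
has at most $i$ elements. Reject if there is none. The groups in $S_\beta$ are \emph{selected}.
\item \textbf{Find labels:} In each block, with its own $i$, find $(\hat z_s)\in\cZ^{S_\beta}$ such that
\begin{equation}\label{eq:fit}
\Bigl\|\hat Y_\beta-\sum_{s\in S_\beta}\hat m_sA_s\hat z_s\Bigr\|_\infty\le n^4\tau_i .
\end{equation}
Reject unless there is exactly one solution.
\item \textbf{Unmask:} For each sector $j$, sum over its selected groups to form
\[
\hat x_j=\hat Y_{\mask(j)}-Q^{-3}\sum_s\hat m_s\phi_s(\hat z_s).
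\]
Set $\hat c_j=1$ if $\hat x_j>\hat Y_*/(2r)$, and $\hat c_j=0$ otherwise. Return $\hat c+\cC_0$.
\end{enumerate}
\end{algorithm}

The selection rule ensures that few selected groups are close to the threshold:
\begin{equation}\label{eq:ballot}
\text{among any $j\ge1$ groups of $S_\beta$, one has }\hat m_s\ge n^{20j}\tau_i .
\end{equation}
To see this, let $F(i')$ count the groups of the block with $\hat m_s\ge\tau_{i'}$. Then $F(i)\le i$. Also $F(i-j)>i-j$, by minimality of $i$ if $j\le i$ and trivially otherwise. So fewer than $j$ selected groups lie below $\tau_{i-j}=n^{20j}\tau_i$.

\begin{definition}[Good tables]
The tables are \emph{good at order $j$} if
\[
\Bigl\|\sum_{s\in J}\hat m_sA_sy_s\Bigr\|_\infty>n^8\tau_i
\]
for every $i\in\{0,\dots,60b\}$, every set $J$ of $j$ groups in one block, all grid values $\hat m_s$ with $\max_{s\in J}\hat m_s\ge n^{20j}\tau_i$, and all nonzero integer vectors $y_s\in[-n^8,n^8]^u$. They are \emph{good} if they are good at orders $1,\dots,60b$.
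\end{definition}

\begin{lemma}[Identifiability]\label{lem:decode}
The following hold, with $o(1)$ terms that depend only on $\ell$ and $\nu$.
\begin{itemize}
\item (Good Tables) Random tables fail to be good at order $j$ with probability at most $n^{-2ju}$.
\item (Recovery) For any good tables and any $\xi$, Algorithm~\ref{alg:decode} returns $\xi$ on a random document with probability $1-o(1)$.
\item (Freshness) Fix in addition at most $n^{bt}rB$ sets of $b$ groups each. With probability $1-o(1)$, none of these sets contains more than $t$ selected groups.
\end{itemize}
\end{lemma}

Appendix~\ref{app:decode} contains the proof.

\section{The Lower Bound}

\begin{theorem}[Hardness of learning LDA]\label{thm:main}
Fix $\nu\in[1,2)$ and $\eps>0$. Suppose that for all large $k$ the class $\cM_k$ has a $(T,\eps)$-learner with $T=\exp(O(\log^\nu k))$. Then for all large $\ell$ there are $n=O(\ell)$, a prime $q$ with $\ell^2\le q\le\ell^{O(1)}$, and a circuit for $\mathrm{LWE}(\ell,n,q)$ whose size and inverse advantage are at most
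\[
\exp\Bigl(O\bigl(\ell^{(2+2\nu)/(4+\nu)}\log^3\ell\bigr)\Bigr).
\]
In particular, for every constant $\eps>0$:
\begin{itemize}
\item (No Polynomial Time Learner) If Assumption~\ref{ass:lwe} holds for some $\gamma>4/5$, then $\cM_k$ has no $(k^{O(1)},\eps)$-learner.
\item (Quasi-Polynomial Time Is Necessary) If it holds for every $\gamma<1$, then $\cM_k$ has no $(k^{(\log k)^{1-\eta}},\eps)$-learner for any constant $\eta>0$.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. The first says that a change to a few tables erases the secret from one document. The second says that other documents can be decoded with advice that does not depend on those tables.

\subsection{Erasing the Secret from One Document}

Given the tables and the variables \eqref{eq:stick} of a document, call a group \emph{ready} if $1\le w_s\le2$ and every entry of $w_sA_s$ is less than $1$. If a block has at least $b$ ready groups, the first $b$ of them form its \emph{tag}. Other blocks have no tag. Tags are functions of latent variables and are not shown to the learner.

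Fix a prime $q\in[n^{30000},2n^{30000}]$ and put $D=b/20$, so that $q^D\ge Q^{375}$ and $uD=n/20$. Consider the following way to generate tables together with one document.

\begin{enumerate}
\item Draw random tables and all the variables $m_s,V_s,\pi_s$. Compute the tags.
\item Independently for each block, draw a matrix $U\in\{0,\dots,q-1\}^{uD\times n}$, with $u\times n$ slices $U_1,\dots,U_D$, and a uniform $\Xi\in[0,1)^{u\times n}$. If the block has tag $\{s_1,\dots,s_b\}$, overwrite $A_{s_1},\dots,A_{s_b}$ so that
\begin{equation}\label{eq:embed}
\bigl[\,w_{s_1}A_{s_1}\mid\cdots\mid w_{s_b}A_{s_b}\,\bigr]=\sum_{i=1}^Dq^{-i}U_i+q^{-D}\Xi .
\end{equation}
\item Draw the lead labels, the remaining gamma variables, and the words.
\end{enumerate}

In \emph{uniform mode}, each $U$ is uniform. In \emph{lossy mode}, $U=RC+E\bmod q$, where $R\in\Z_q^{uD\times\ell}$ and $C\in\Z_q^{\ell\times n}$ are uniform and $E$ has independent entries with law $\chi$.

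In both modes the new tables have entries in $[0,1)$ and the tags are unchanged. Given the lead weights and the set of ready groups, the original matrices are independent, and $w_sA_s$ is uniform on $[0,1)^{u\times u}$ for each ready $s$. In uniform mode the right side of \eqref{eq:embed} has exactly this law. So uniform mode produces random tables and an ordinary document from the resulting model.

\begin{lemma}[Erasure]\label{lem:hide}
In lossy mode, the joint laws of the tables, the tags and the document under any two secrets are within total variation distance $2^{-n}$.
\end{lemma}

Appendix~\ref{app:hide} contains the proof.

\subsection{Decoding Other Documents}

The tables are real, so we count two kinds of steps: bit operations and \emph{sign tests}. A sign test returns the sign of a polynomial of degree at most three, with real coefficients fixed in advance. Its variables are the entries of the matrices $A_s$ and $Q^{O(1)}$ previously computed bits.

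\begin{lemma}[Decoding with advice]\label{lem:advice}
Let $\cT$ be a set of groups. There is a procedure with $n^{O(b^2+tu)}$ steps, whose description depends only on $\cT$ and the matrices $(A_s)_{s\notin\cT}$, with the following property. It takes the tables and a document, performs Steps 1 and 2 of Algorithm~\ref{alg:decode}, and gives the same output as that algorithm whenever the tables are good and $|S_\beta\cap\cT|\le t$ in every block.
\end{lemma}

\begin{proof}
Only Step 3 needs attention. Consider a block, an index $i$, a set $S'$ of at most $60b$ of its groups outside $\cT$, and grid values $(\hat m_s)_{s\in S'}$ satisfying \eqref{eq:ballot}. There are $n^{O(b^2)}$ such choices. For each, form the lattice
\[
\mathcal L=\Bigl\{\Bigl(y,\ \tau_i^{-1}\sum_{s\in S'}\hat m_sA_sy_s\Bigr):y\in(\Z^u)^{S'}\Bigr\},
\]
which has rank at most $60n$. If the tables are good, every nonzero vector of $\mathcal L$ has length more than $n^8$. Indeed, either $\|y\|_\infty>n^8$, or goodness applies to $J=\{s:y_s\ne0\}$. By Lemma~\ref{lem:transfer}, the dual lattice then has a full set of linearly independent vectors of length at most $60n^{-7}$. Store such vectors whenever they exist. Also store their inner products with the defining basis of $\mathcal L$, which form an invertible matrix of integers of magnitude $Q^{O(1)}$. This advice uses no matrix of a group in $\cT$.

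To carry out Step 3, reject if $|S_\beta\cap\cT|>t$ or if there is no advice for $S'=S_\beta\setminus\cT$. Otherwise try each of the at most $n^{tu}$ labelings of $S_\beta\cap\cT$. Subtract its contribution from $\hat Y_\beta$, leaving a vector $v$. Any labeling of $S'$ that completes a solution of \eqref{eq:fit} gives a point of $\mathcal L$ within distance $(60n^3+un^8)^{1/2}\le n^5$ of $(0,v/\tau_i)$. The inner product of that point with a stored dual vector is an integer. It differs by at most $60n^{-2}<1/2$ from the inner product of $(0,v/\tau_i)$ with the same vector.

Rounding these inner products and solving a linear system therefore yields the only possible completion, which we check against \eqref{eq:fit} and for membership in $\cZ^{S'}$. Rounding, by binary search, and checking are done with sign tests. In this way all solutions of \eqref{eq:fit} are found. To keep the coefficients of each test fixed, run the computation for every stored advice entry and keep the relevant result.
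\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the models of Section~\ref{sec:models}. By Lemma~\ref{lem:class} and $\lambda\nu=3-\lambda$,
\[
\log T=O\bigl((u\log n)^\nu\bigr)=O(b^{3-\lambda}\log^2n).
\]
Hence the learner reads at most $N=\lceil T\rceil\le n^{bt}$ documents.

\paragraph{Hybrid experiments.}
For $0\le p\le N$, experiment $H_p$ draws random tables and a uniform secret $\xi$. It generates $N$ training documents with these tables, using the secret $\cC_0$ for the first $p$ and the secret $\xi$ for the rest. It runs the learner for $T$ steps and draws a document $X$ from the resulting sampler. If the output is not a sampler, $X$ is a fixed document. Let $W$ be the event that:
\begin{enumerate}
\item[(i)] the tables are good at orders $1,\dots,t$;
\item[(ii)] Algorithm~\ref{alg:decode} returns $\xi$ on $X$;
\item[(iii)] no tag of any training document contains more than $t$ groups selected on $X$.
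\end{enumerate}

In $H_0$ the tables are good with probability $1-o(1)$, and for any tables and secret the learner succeeds with probability at least $\eps$. Condition on good tables, on $\xi$, on the at most $NrB$ training tags, and on a successful output. By Lemma~\ref{lem:decode}, the documents satisfying (ii) and (iii) have probability $1-o(1)$ under the true model. They therefore have probability at least $\eps-o(1)$ under the sampler. Thus $\Pr_{H_0}[W]\ge\eps^2-o(1)$.

In $H_N$ the tables and $X$ are jointly independent of $\xi$, so $\Pr_{H_N}[W]\le2^{-r/4}$. Consequently there is a $p\ge1$ with
\[
\Pr\nolimits_{H_{p-1}}[W]-\Pr\nolimits_{H_p}[W]\ge\frac{\eps^2}{2N}.
\]

\paragraph{Replacing the decoder.}
Let $\cT$ be the union of the tags of document $p$. Define $W'$ like $W$, but with the procedure of Lemma~\ref{lem:advice} in (ii). Because of (i) and (iii), the two events can differ only if the tables fail to be good at some order above $t$. This has probability at most $\sum_{j>t}n^{-2ju}\le n^{-tu}=o(1/N)$. So the gap for $W'$ is at least $\eps^2/(3N)$.

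\paragraph{Changing the mode.}
In $H_{p-1}$ and $H_p$ we may generate the tables together with document $p$ in uniform mode, and generate everything else afterwards. The two experiments differ only in the secret used for that document. The rest of the experiment, including $W'$, depends only on $\xi$, the tables, document $p$, its tags, and independent randomness.

If both experiments are switched to lossy mode, Lemma~\ref{lem:hide} bounds the gap by $2^{-n}=o(1/N)$. So in one of them, switching the mode changes $\Pr[W']$ by at least $\eps^2/(8N)$.

The matrices $U$ have $rBuD\le Q^{13}$ rows in total. Switch these rows from uniform to LWE one at a time. For some row, the switch changes $\Pr[W']$ by at least $\eps^2/(8NQ^{13})$. Given an LWE challenge, use its matrix as the matrix $C$ of that block and its vector as that row. Simulate the rest, and report whether $W'$ occurs. This distinguisher has advantage at least $\eps^2/(8NQ^{13})$.

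\paragraph{Circuit size.}
By averaging, fix all randomness other than the challenge without reducing the advantage. This fixes $\xi$, the functions $\phi_s$, all gamma variables, the set $\cT$, and the matrices outside $\cT$. It therefore fixes the advice of Lemma~\ref{lem:advice}, which can be built into the circuit.

The bits of the matrices $U$ are computed from the challenge by arithmetic modulo $q$. By \eqref{eq:embed}, the entries of every $A_s$ are now fixed affine functions of these $Q^{O(1)}$ bits. So are the word probabilities of each training document. Drawing a word by comparing cumulative probabilities with a fixed uniform variable thus takes only sign tests. The same holds for computing the tags of the other documents. Condition (i) is checked by $n^{O(tu)}$ sign tests.

Each sign test is determined by two linear threshold functions of $Q^{O(1)}$ Boolean monomials, so by Lemma~\ref{lem:threshold} it has an exact Boolean circuit of size $Q^{O(1)}$. The size of the whole circuit, and its inverse advantage, are at most
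\[
(Tk)^{O(1)}\,n^{O(b^2+tu)}=\exp\bigl(O(b^2\log^3n)\bigr).
\]
Finally, $b=\Theta(\ell^{1/(1+\lambda)})$ and $2/(1+\lambda)=(2+2\nu)/(4+\nu)$. This exponent is $4/5$ at $\nu=1$ and is less than $1$ for every $\nu<2$, which gives the two consequences.
\end{proof}

\begin{remark}[Recovering identifiable topics]
The proof is unchanged if the learner can also read the bits of all non-message topics, since sign tests compute these bits and they do not depend on $\xi$. Given those topics, one document determines the message topics with high probability (Lemma~\ref{lem:decode}). Yet no algorithm within the time bounds of the theorem can output one of them to total variation error below $1/400$. Doing so would reveal $\xi$, and hence give a sampler.
\end{remark}

\begin{remark}[Full rank is not enough]
Add one new word for each topic, and let each topic move mass $\sigma=\exp(-\log^2k)$ to its own new word. Now $d>k$, every topic has an anchor word, and the least singular value of $O$ is at least $\sigma$. The law of $N$ documents changes by at most $NL\sigma=o(1)$, so the lower bound persists. The guarantees of \cite{AFHKL,AGM} must therefore depend on the quantitative strength of their assumptions, even if the goal is only to learn the distribution.
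\end{remark}

\begin{remark}[Symmetric priors]
Every $\alpha_i$ is an integer multiple of $aa_*n^{-u}2^{-r/4}$. Repeating each topic accordingly gives the same law of documents with a symmetric Dirichlet prior and at most $k^2$ topics. So the lower bound holds for symmetric priors as well, if separation is not required.
\end{remark}

\section{Sample Complexity and a Matching Algorithm}

The next theorem shows that the obstacle in Theorem~\ref{thm:main} is computational, and that the method of moments nearly attains the bound.

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose $k$ and $\alpha_0$ are known, and let $\eta\in(0,1/2)$. In each case below, an LDA model within total variation distance $\eta$ of $P^L_{O,\alpha}$ can be found with probability at least $2/3$.
\begin{itemize}
\item (Unlimited Time) For arbitrary topics, $O(dk\eta^{-2}\log(dkL/\eta))$ documents suffice.
\item (Separated Topics) Suppose the topics are $\Delta$-separated and $\min_i\alpha_i\ge\alpha_{\min}$, where $\Delta,\alpha_{\min}\in(0,1]$ are known. Let $\rho=\lceil2\Delta^{-2}\log(4k)\rceil$, and suppose $L\ge3\rho$. Then time $(d(\alpha_0+\rho))^{O(\rho)}\,(L/(\eta\alpha_{\min}))^{O(1)}$ suffices.
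\end{itemize}
In particular, $\cM_k$ is learnable to any constant accuracy from $k^{O(1)}$ documents with unlimited time, and is also learnable in time $k^{O(\log k)}$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof. The algorithm treats $\rho$ consecutive words as one symbol, which makes the topics linearly independent.

\section{Discussion: Sparsity}

For well conditioned topics, the sparsity of the topic proportions affects the accuracy of ECA but not the computation it performs \cite{AFHKL}. In our models sparsity is the source of the hardness. A very small Dirichlet parameter makes each group choose essentially one label, and this discrete choice carries the lattice problem.

The concentration $\alpha_0$ of the hard models is $k^{o(1)}$, but it is unbounded. Theorem~\ref{thm:main} therefore does not cover priors with bounded $\alpha_0$, nor priors with every $\alpha_i\ge1$. Also, our upper and lower bounds meet only for separated topics. We do not determine whether models without separation need more than quasi-polynomial time.

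\appendix

\section{Analysis of the Decoder}\label{app:decode}

We prove the three parts of Lemma~\ref{lem:decode}.

\subsection{Good tables}

Fix $i$, $J$, the grid values and the vectors $y_s$. Choose $s\in J$ with $\hat m_s\ge n^{20j}\tau_i$ and a nonzero coordinate of $y_s$. Condition on everything except the corresponding column of $A_s$. The $u$ coordinates of $\sum_{s\in J}\hat m_sA_sy_s$ are then independent and uniform on intervals of length at least $n^{20j}\tau_i$. They all lie in $[-n^8\tau_i,n^8\tau_i]$ with probability at most $(2n^{8-20j})^u\le n^{-11ju}$. The number of choices is at most
\[
rB(60b+1)\,(MQ^{363})^j\,(3n^8)^{ju}\le n^{9ju}.
\]
A union bound proves the first part.

\subsection{Typical documents}

Call a group \emph{active} if $m_s\ge\delta$. Since $1/\Gamma(a)\le2a$ and $\log(1/\delta)=o(n)$,
\begin{equation}\label{eq:active}
\Pr[s\text{ is active}]\le2a\bigl(1+\log(1/\delta)\bigr)\le\frac1{nM},
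\end{equation}
independently for different groups. Each of the following holds with probability $1-o(1)$, for all tables and secrets.

\begin{enumerate}
\item[(a)] \emph{Every block has at most $60b$ active groups.} The failure probability is at most $rBn^{-60b}=rn^{-12b}$.
\item[(b)] \emph{Every active group has $V_s\le\delta$.} We have $\Pr[V_s>\delta]\le a\log(1/\delta)\le1/(nM)$, so the failure probability is at most $rBM/(nM)^2\le1/Q$.
\item[(c)] \emph{The inactive groups have total mass at most $Q^{13}\delta$.} We have
\[
\E\bigl[m_s\mathbf 1\{m_s<\delta\}\bigr]=a\Pr[\Gam(1+a)<\delta]\le a\delta.
\]
The total has mean at most $rBMa\delta\le Q^{12}\delta$, and Markov's inequality applies.
\item[(d)] \emph{Every $m_s$ and every noise variable is at most $n$.} There are $e^{o(n)}$ of them, and each exceeds $n$ with probability at most $e^{-n}$.
\item[(e)] \emph{$m_*\ge1/n$, and one message topic $c\in\xi$ has $g_c\ge\frac34m_*$.} By Lemma~\ref{lem:stick}, the failure probability is at most $2n^{-a_*}+(1-4^{-a_*})$.
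\item[(f)] \emph{$\kappa=\alpha_0/\|g\|_1$ lies in $[1/2,2]$.} This is Chebyshev's inequality.
\item[(g)] \emph{$\|\hat Y-\kappa Y\|_\infty\le2\delta$.} Given $g$, the mean of $n^4\alpha_0f$ is $\kappa Y$, and $n^4\alpha_0\le Q^{32}$. By Hoeffding's inequality, all frequencies are within $Q^{-362}$ of their means, except with probability $2d\exp(-2Q^{76})$. Rounding adds at most $\delta$.
\end{enumerate}

\subsection{Recovery and freshness}

Assume (a)--(g). By (f) and (g), any group with $\hat m_s\ge\tau_{60b}$ is active. Hence Step 2 does not reject, by (a), and every selected group is active.

Fix a block $\beta$ and its index $i$. An unselected group has $m_s\le2(\tau_i+2\delta)\le3\tau_i$. By (a)--(d), the mass not carried by the lead labels of selected groups is
\[
\mu_\beta:=\sum_{s\text{ in }\beta,\ s\notin S_\beta}m_s+\sum_{s\in S_\beta}m_sV_s
\le180b\tau_i+Q^{13}\delta+60bn\delta\le n\tau_i .
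\]
The entries of $A_sz$ lie in $[0,n^2]$. So \eqref{eq:stick} and \eqref{eq:data} give
\[
\Bigl\|\hat Y_\beta-\sum_{s\in S_\beta}\hat m_sA_sz_s\Bigr\|_\infty
\le n^2(2\mu_\beta+120b\delta)+2n\delta+2\delta\le n^4\tau_i .
\]
Thus the true lead labels solve \eqref{eq:fit}. Suppose a second solution differed from them by vectors $y_s$. Then $\|y_s\|_\infty\le n$ and $\|\sum_s\hat m_sA_sy_s\|_\infty\le2n^4\tau_i$. By \eqref{eq:ballot}, this contradicts goodness for $J=\{s:y_s\ne0\}$. So $\hat z_s=z_s$ for every selected group.

The same estimate applied to \eqref{eq:mask}, with $B\tau_0=1$, gives
\[
\Bigl|\hat x_j-\frac{\kappa n^4}{2r}x_j\Bigr|\le Q^{-3}B(2n\tau_0+120b\delta)+2nQ^{-1}+2\delta=o(1).
\]
Put $K=\kappa n^4m_*/(2r)\ge n^2/4$. By (e), $\hat x_j\ge3K/4-o(1)$ if $c_j=1$, and $\hat x_j\le K/4+o(1)$ if $c_j=0$. The threshold in Step 4 is $K/2+o(1)$. Hence $\hat c=c$, and the output is $\xi$.

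For freshness, \eqref{eq:active} shows that a fixed set of $b$ groups contains more than $t$ active groups with probability at most $\binom b{t+1}(nM)^{-t-1}\le M^{-t-1}$. Since $rB\le M=n^{52b}$, the union bound over the given sets is at most $n^{bt}M^{-t}=o(1)$. Selected groups are active, so the third part follows. \qed

\section{Analysis of Lossy Mode}\label{app:hide}

We first show that tags are frequent enough and that the labels in a tag are ambiguous. We then treat one sector, and finally combine the sectors to prove Lemma~\ref{lem:hide}.

\subsection{One block}

\begin{lemma}\label{lem:tag}
A block has a tag with probability at least $1/Q$.
\end{lemma}

\begin{proof}
The density of $m_s$ is at least $ae^{-4}/4$ on $[1,4]$, and $\Pr[V_s\le1/2]=2^{-a}\ge1/2$. So $w_s$ has density at least $a/500$ on $[1,2]$. Given $w_s=w\ge1$, all entries of $wA_s$ are below $1$ with probability $w^{-u^2}$. A group is therefore ready with probability at least
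\[
\frac a{500}\int_1^2w^{-u^2}\,dw\ge\frac a{1000u^2},
\]
independently of the other groups. Split the block into $b$ parts of at least $M/(2b)$ groups each. Each part contains a ready group with probability at least $Ma/(4000bu^2)=b/(4000n^4)\ge n^{-4}$. All parts do so with probability at least $n^{-4b}$.
\end{proof}

\begin{lemma}\label{lem:collide}
Let $U$ be drawn as in lossy mode. Let $z$ be uniform on $\{0,\dots,n-1\}^n$, and let $z'$ be uniform among the vectors of this set with $Uz'=Uz$ over the integers. Then $z\ne z'$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
With probability $1-o(1)$, all entries of $E$ have magnitude at most $n$. Fix such $R,C,E$. The integer vector $Uz$ is determined by $Cz\bmod q$, by $Ez$, and by $\lfloor Uz/q\rfloor$. The entries of $Ez$ lie in $[-n^3,n^3]$, and those of $\lfloor Uz/q\rfloor$ lie in $[0,n^2)$. So $Uz$ takes at most
\[
q^\ell(3n^5)^{uD}\le n^{n/5}\,n^{6n/20}=n^{n/2}
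\]
values. The probability that $z'=z$ is the number of values divided by $n^n$.
\end{proof}

\subsection{One sector}

The \emph{view} of sector $j$ consists of its tables, its tags, and the restriction of $Y$ to its words. Given the message variables, the views of different sectors are independent. The law of the view of sector $j$ depends on the message variables only through $(m_*,x_j)$. Call this law $P_{m,x}$ when $(m_*,x_j)=(m,x)$. In particular, $P_{0,0}$ is the law with no message.

\begin{lemma}\label{lem:sector}
In lossy mode, $\|P_{m,x}-P_{0,0}\|_1\le1/Q$ whenever $0\le x\le m\le n^2$.
\end{lemma}

\begin{proof}
We make three changes to the view, each small in total variation, after which the effect of the message is easy to bound.

\emph{Cover words.} On each cover word, $Og$ is a $\Gam(Q^{30})$ variable that appears nowhere else in the view, plus an independent contribution from the other topics. The expected sum of these contributions is at most $BMa+Bu+1+n^2\le Q^{13}$. By Lemma~\ref{lem:shift}, deleting them changes the law of the view by at most $Q^{13}/Q^{15}=Q^{-2}$. After this change, the cover words are independent of everything else. Each noise variable appears on one word only, and the message appears only in $Y_{\mask(j)}$.

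\emph{Data words.} In a block $\beta$ with a tag, let $z\in\{0,\dots,n-1\}^n$ list the lead labels of the tag. By \eqref{eq:embed}, their contribution to $Y_\beta$ is $\sum_iq^{-i}U_iz+q^{-D}\Xi z$. Delete the term $q^{-D}\Xi z$ in every such block. Its $\ell_1$ norm is at most $n^3q^{-D}$, and $Y_\beta$ contains the noise $\delta g_\beta$. By Lemma~\ref{lem:shift}, the law changes by at most $Bn^3q^{-D}/\delta\le Q^{-2}$. Now $z$ affects the view only through $Uz$ and $Y_{\mask(j)}$.

\emph{The mask word.} In each block with a tag, draw a pair $(z,z')$ as in Lemma~\ref{lem:collide}, and let an independent fair sign $\varepsilon_\beta$ decide which of the two supplies the lead labels. Both vectors are uniform given $U$, so the law of the experiment is preserved. Put
\[
\zeta_\beta=\frac12\sum_{s\text{ in the tag}}w_s\bigl(\phi_s(z_s)-\phi_s(z'_s)\bigr),
\]
and put $\zeta_\beta=0$ for a block without a tag. Then $|\zeta_\beta|\le b$.

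The functions $\phi_s$ are independent of the tags, the lead weights and the pairs. If $z_s\ne z'_s$, flipping the bit $\phi_s(z_s)$ moves $\zeta_\beta$ by $w_s/2\ge1/2$. So given a tag and $z\ne z'$, we have $|\zeta_\beta|\ge1/4$ with probability at least $1/2$. By Lemmas~\ref{lem:tag} and~\ref{lem:collide}, each of the $Q^{12}$ blocks independently has $|\zeta_\beta|\ge1/4$ with probability at least $1/(3Q)$. By Chebyshev's inequality,
\[
\sigma^2:=\sum_\beta\zeta_\beta^2\ge Q^{10}
\]
except with probability at most $Q^{-2}$.

Condition on all variables of the sector other than the signs and $g_{\mask(j)}$. Their law does not depend on $(m,x)$. Suppose $\sigma^2\ge Q^{10}$. Since $Uz=Uz'$, the only part of the view that is still random is
\[
Y_{\mask(j)}=\text{constant}+\frac{n^4}{2r}\,x+Q^{-3}\sum_\beta\varepsilon_\beta\zeta_\beta+Q^{-1}g_{\mask(j)}.
\]
By Lemma~\ref{lem:clt}, the signed sum can be coupled with an $N(0,\sigma^2)$ variable at expected distance $O(b)$. By Lemma~\ref{lem:shift}, applied to $g_{\mask(j)}$, substituting the Gaussian changes the law by $O(bQ^{-2})$.

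Now $Y_{\mask(j)}$ has an independent Gaussian summand of standard deviation $Q^{-3}\sigma\ge Q^2$, and the message shifts it by at most $n^6$. Removing the message changes the law by at most $n^6Q^{-2}$. Making the same three changes to $P_{0,0}$ and adding the errors gives $\|P_{m,x}-P_{0,0}\|_1=O(n^6Q^{-2})\le1/Q$.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
The tables, tags and document can be generated from $m_*$ and the $r$ views. The law of $m_*$ does not depend on $\xi$, and $\Pr[m_*>n^2]\le e^{-n^2}$. Condition on $m_*=m\le n^2$, and write $P_{m,x}=P_{0,0}+\Delta_x$. The joint law of the views is
\[
\E\bigotimes_{j=1}^r\bigl(P_{0,0}+\Delta_{x_j}\bigr)
=\sum_{I\subseteq[r]}\E\Bigl[\bigotimes_{j\in I}\Delta_{x_j}\Bigr]\otimes\bigotimes_{j\notin I}P_{0,0},
\]
where the expectation is over $(x_1,\dots,x_r)$ given $m_*=m$.

Let $|I|\le r/100$. Every pattern in $\{0,1\}^I$ is the restriction of the same number of elements of $\xi$. The sums of $g_c$ over the elements with each pattern are therefore independent $\Gam(a_*2^{-|I|})$ variables, whatever $\xi$ is. These sums determine $m_*$ and $(x_j)_{j\in I}$. So the term indexed by $I$ does not depend on $\xi$.

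Every other term has $L_1$ norm at most $Q^{-r/100}$, by Lemma~\ref{lem:sector}. The total variation distance between the laws for two secrets is thus at most
\[
2^rQ^{-r/100}+e^{-n^2}\le2^{-n},
\]
where we used $r\le n$ and $br\ge2n\log_2n$.
\end{proof}

\section{Analysis of the Upper Bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\bar\alpha=\alpha/\alpha_0$. By the P\'olya urn representation \cite{BM}, a document can be generated in three stages. Partition its $L$ positions at random, with a law that depends only on $\alpha_0$. Give each part an independent topic drawn from $\bar\alpha$. Then draw the words. Coupling the stages shows that two models with the same $\alpha_0$ satisfy
\begin{equation}\label{eq:couple}
\TV\bigl(P^L_{O,\alpha},P^L_{O',\alpha'}\bigr)\le L\Bigl(\TV(\bar\alpha,\bar\alpha')+\max_i\TV(O_i,O_i')\Bigr).
\end{equation}
So these models have an $(\eta/4)$-cover of size $K=(dkL/\eta)^{O(dk)}$. From $O(\eta^{-2}\log K)$ samples, the minimum distance estimate over $K$ candidates has error at most three times that of the best candidate plus $\eta/4$, with probability at least $2/3$ \cite{DL}. This proves the first claim.

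For the second, separation and Hoeffding's inequality give a test between any two topics that uses $\rho$ words and errs with probability at most $e^{-\rho\Delta^2/2}\le1/(4k)$. Let $F_i\subseteq[d]^\rho$ be the set of strings on which topic $i$ wins all its tests. These sets are disjoint, and $O_i^{\otimes\rho}(F_i)\ge3/4$. For $y\in\R^k$, pairing with $\sum_i\operatorname{sign}(y_i)\mathbf 1_{F_i}$ gives
\[
\Bigl\|\sum_iy_iO_i^{\otimes\rho}\Bigr\|_1\ge\frac12\|y\|_1 .
\]
Hence the vectors $v_i=\bar\alpha_i^{1/3}O_i^{\otimes\rho}$ have norm at most $1$, and form a matrix with least singular value at least $\frac12(\alpha_{\min}/\alpha_0)^{1/3}d^{-\rho/2}$.

The $j$th moment of $Og$ is $(\alpha_0)_jP^j_{O,\alpha}$, where $(\alpha_0)_j$ is the rising factorial. Its $j$th cumulant is $(j-1)!\sum_i\alpha_iO_i^{\otimes j}$. Expressing cumulants through moments gives the identity of \cite[Theorem 1]{DCTN}, whose cases $j=2,3$ underlie ECA:
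\[
\sum_i\bar\alpha_iO_i^{\otimes j}=\frac1{\alpha_0(j-1)!}\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\bigotimes_{I\in\Pi}(\alpha_0)_{|I|}P^{|I|}_{O,\alpha}.
\]
Here $\Pi$ ranges over the partitions of $[j]$, and the factor for $I$ occupies the positions in $I$.

Take $j=3\rho$, so that the left side is $\sum_iv_i^{\otimes3}$. Replace each $P^{|I|}_{O,\alpha}$ by its empirical version. The formula magnifies entrywise errors by at most $(\alpha_0+\rho)^{O(\rho)}/\alpha_0$. By Hoeffding's inequality and Lemma~\ref{lem:tensor}, within the stated time we can find each tensor $\bar\alpha_iO_i^{\otimes3\rho}$ to $\ell_1$ error $\eta\alpha_{\min}/(100kL\alpha_0)$. Summing out indices gives estimates of $\bar\alpha_iO_i$ and $\bar\alpha_i$. Set negative entries to zero and normalize. The resulting model has error at most $\eta$, by \eqref{eq:couple}.
\end{proof}

\section{Standard Lemmas}

\begin{lemma}[Nested codes]\label{lem:code}
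For every large multiple $r$ of $4$, there are codes $\cC_0\subset\cC$ as required in Section~\ref{sec:models}.
\end{lemma}

\begin{proof}
Draw $r/2$ uniform vectors in $\{0,1\}^r$. Let $\cC$ be their span and $\cC_0$ the span of the first $r/4$. At most $2^{0.09r}$ vectors have weight at most $r/100$. Some nontrivial combination of the drawn vectors is among them with probability at most $2^{r/2+0.09r-r}$. Some nonzero one of them is orthogonal to $\cC_0$ with probability at most $2^{0.09r-r/4}$. If neither event occurs, the dimensions and the distance are as required, and the projection of $\cC_0$ to any $\lfloor r/100\rfloor$ coordinates is onto.
\end{proof}

\begin{lemma}[Shifts]\label{lem:shift}
If $G\sim\Gam(\Lambda)$ for an integer $\Lambda\ge1$, or $G\sim N(0,\Lambda)$ for $\Lambda>0$, then $\TV(G+x,G)\le|x|/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
For a unimodal density, the distance is at most $|x|$ times the maximum of the density. That maximum is at most $\Lambda^{-1/2}$, by Stirling's inequality in the gamma case.
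\end{proof}

\begin{lemma}[Sethuraman \cite{Seth}]\label{lem:stick}
Let $\pi$ be Dirichlet on $K$ points with all parameters equal to $a/K$. Let $z$ be uniform on these points and let $\Pr[V\le v]=v^a$ on $[0,1]$, with all three independent. Then $(1-V)e_z+V\pi$ has the same law as $\pi$.
\end{lemma}

\begin{lemma}[Esseen's mean central limit theorem; see \cite{Gold}]\label{lem:clt}
Let $X_i$ be independent and centered, with $\sum_i\E X_i^2=\sigma^2>0$. There is a coupling with $G\sim N(0,\sigma^2)$ such that $\E|\sum_iX_i-G|\le c\,\sigma^{-2}\sum_i\E|X_i|^3$, where $c$ is a universal constant.
\end{lemma}

\begin{lemma}[Banaszczyk \cite{Ban}]\label{lem:transfer}
If a lattice of rank $m$ has no nonzero vector shorter than $R$, then its dual contains $m$ linearly independent vectors of length at most $m/R$.
\end{lemma}

\begin{lemma}[Muroga \cite{Mur}]\label{lem:threshold}
Every linear threshold function of $m$ Boolean variables, with arbitrary real weights, can be represented with integer weights and threshold of $O(m\log m)$ bits.
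\end{lemma}

\begin{lemma}[A special case of Theorem 2.3 in \cite{BCMV}]\label{lem:tensor}
Let $v_1,\dots,v_k\in\R^m$ have norm at most $1$ and form a matrix whose $k$th singular value is at least $\sigma>0$. Suppose $\sum_iv_i^{\otimes3}$ is given with entrywise error at most $(\eta\sigma/(2m))^c$, for a universal constant $c$. Then a randomized algorithm, in time polynomial in $m/(\eta\sigma)$ and with probability at least $9/10$, returns the tensors $v_i^{\otimes3}$ in some order, each with error at most $\eta$.
\end{lemma}

\end{document}
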